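# Offline KL-Regularized Reinforcement Learning at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline KL-regularized reinforcement learning uses logged data to find a policy that earns high reward while staying near a reference policy. For finite discounted Markov decision processes, Liu (2026a) found the minimax rate, up to logarithmic factors, when the samples are independent and the temperature $\beta$ is at least $1.4$ times the effective horizon $H$. In this work, we remove both restrictions. With $K$ state-action pairs and concentrability $C$, pessimistic soft value iteration is $\epsilon$-optimal with probability $1-\delta$ after $O(KCH^3\log(K/\delta)/(\epsilon\max\{\epsilon,\beta\}))$ samples. This holds for every $\beta$ and $\epsilon$, with no burn-in, for independent samples and, after subsampling, for trajectories. We then determine, for every discount and temperature, the exact exponent $p$ of the power law by which the reference policy covers the optimum. For long horizons it solves $p-1/p+2\log p=H/\beta$. Finally, we show that learning from reference data with no coverage assumption takes $KH(H^2/(\beta\epsilon))^p$ transitions when $K$ is not too small, up to a logarithm and a function of $H/\beta$.

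## 1 Introduction

In KL-regularized reinforcement learning (RL), a policy is charged $\beta$ times its KL divergence from a reference policy $\pi_{\rm ref}$. An offline learner has a fixed dataset and must approach the value of the regularized optimum $\pi^*$. We study the amount of data this requires in a finite discounted Markov decision process (MDP) with $K$ state-action pairs and effective horizon $H=1/(1-\gamma)$.

Liu (2026a) proved that data with concentrability $C$ must contain $\Omega(KCH^3/(\epsilon\max\{\epsilon,\beta\}))$ samples, and that pessimistic soft value iteration (PSVI) matches this bound when $\beta\ge1.4H$. Three gaps remained. First, the condition on $\beta$ keeps $\pi^*$ within a factor of about $2$ of $\pi_{\rm ref}$ at every state. At lower temperatures the known bounds either scale as $H^4$ or need a burn-in and $\epsilon\lesssim\beta$. Second, when the data are trajectories, rarely visited pairs can cost a further factor $H$. Third, for data from $\pi_{\rm ref}$ with no coverage assumption, the exponent of $1/\epsilon$ was only known to lie between $1+\kappa H/\beta$ (for $\beta\ge H$, with $\kappa<0.14$) and $1+6H/\beta$.

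In this work, we close the three gaps (Table 1). All our upper bounds come from one deterministic inequality, which bounds the loss of PSVI by the uncertainty that $\pi^*$ accumulates along its path, truncated at $1$ (Theorem 3). It gives the minimax rate at every temperature, both for a fixed design and for trajectories (Theorem 4). The only logarithmic factor is $\log(K/\delta)$. In terms of the summed coverage coefficient, the fixed-design bound is optimal up to an absolute constant when $\delta\le1/K$ (Proposition 7). We then compute the exact coverage exponent of the reference policy (Theorem 8) and show that it is also the exponent of the sample complexity (Theorem 9).

**Table 1.** Sample complexities up to logarithmic factors, for $\epsilon\lesssim\min\{H,H^2/\beta\}$. The last row also omits functions of $H/\beta$, and our lower bound in that row assumes $K\ge8H\log n$.

| Data | Liu (2026a) | This paper |
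|---|---|---|
| fixed design | lower bound $KCH^3/(\epsilon\max\{\epsilon,\beta\})$, attained for $\beta\ge1.4H$, or for $\epsilon\lesssim\beta$ after a burn-in | attained for every $\beta$ (Theorem 4(a)) |
| trajectories, concentrability $C$ | the same lower bound; rare pairs can cost a factor $H$ in the upper bounds | attained for every $\beta$ (Theorem 4(b)) |
| reference trajectories, no coverage assumption | for $\beta\ge1.4H$, between $KH\big(\frac{H^2}{\beta\epsilon}\big)^{1+\kappa H/\beta}$ and $H\big(\frac{KH^3}{\beta\epsilon}\big)^{1+6H/\beta}$ | upper and lower bound $KH\big(\frac{H^2}{\beta\epsilon}\big)^{p}$ for every $\beta$ (Theorem 9) |

## 2 Related work

**Offline KL-regularized learning.** Ji et al. (2026) give the minimax rate at horizon one, and Hao et al. (2026) obtain $1/\epsilon$ rates for finite-horizon MDPs with a higher power of $H$. The closest work is Liu (2026a). We take from it the setting, the estimator, the Donsker–Varadhan argument for pessimism on path space, and the shape of the hard instances. That paper also controls the variance of the value error by an energy identity and Doob's inequality. Our main change is to run these arguments on a stopped path.

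**Unregularized offline RL.** Pessimism needs only single-policy coverage (Rashidinejad et al., 2021). Li et al. (2024) reach the $H^3$ rate with a floored Bernstein penalty and a self-bounding form of the total-variance argument of Azar et al. (2013). They also introduce the two-fold subsampling that we modify. Jia et al. (2025) show that state-action concentrability controls second moments of sums along a trajectory, up to powers of the horizon. Lemma 6 is a statement in the same spirit about first visits, with no horizon factor.

**Generative models.** Liu (2026b) obtains the regularized $H^3$ rate for every $\beta$ when each pair has $\widetilde\Omega(H)$ samples. For the unregularized plug-in estimator, Zurek and Chen (2026) sharpen the leave-one-out argument of Agarwal et al. (2020) by bracketing a monotone Bellman residual between two points. Proposition 2 applies their idea to PSVI.

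**Coverage by the reference policy.** With deterministic transitions and a fixed horizon, the path likelihood ratio is at most $e^{H/\beta}$ (Foster et al., 2025). The power law for general MDPs is due to Liu (2026a). It resembles the reverse Hölder inequality for exponentials of BMO martingales (Kazamaki, 1994). We find its exponent by the Bellman function method, which Vasyunin (2003) used for sharp reverse Hölder inequalities.

## 3 Preliminaries

**Regularized MDPs.** The MDP has a finite state set $\mathcal S$, a set $\mathcal Z$ of $K$ state-action pairs, discount $\gamma\in[1/2,1)$, unknown mean rewards $r\in[0,1]$ and an unknown kernel $P$. The reference policy has full support. For $Q:\mathcal Z\to\mathbb R$ put
$$V_Q(s)=\beta\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)/\beta},\qquad \pi_Q(a|s)=\pi_{\rm ref}(a|s)e^{(Q(s,a)-V_Q(s))/\beta}.$$
The optimal values solve $Q^*=r+\gamma PV^*$ with $V^*=V_{Q^*}$. They lie in $[0,H]$, and $\pi^*=\pi_{Q^*}$. We write $\pi q(s)=\sum_a\pi(a|s)q(s,a)$. The symbols $c,c_{\rm u}$ denote positive absolute constants.

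**Killed chains and occupancies.** The killed chain of $\pi$ starts at $s_0\sim\rho$ and stops after each action with probability $1-\gamma$. Its path $(z_0,\dots,z_T)$, where $z_t=(s_t,a_t)$, has law $\mathbb P^\pi$. We write $\mathbb P^*,\mathbb E_*$ for $\pi^*$ and $\mathbb P_{\rm ref}$ for $\pi_{\rm ref}$. For $t>T$ we set $s_t=z_t=\dagger$, and functions of states or pairs vanish at $\dagger$. The expected number of visits to $z$ is $Hd^\pi(z)$, which defines the occupancy $d^\pi$; we put $d^*=d^{\pi^*}$. The regularized value and the loss are
$$V^\pi(\rho)=\mathbb E^\pi\sum_{t\le T}r(z_t)-\beta\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P_{\rm ref}),\qquad \mathrm{SubOpt}_\rho(\pi)=V^*(\rho)-V^\pi(\rho).$$

**Lemma 1** (Liu, 2026a, Lemma 1). *Every policy $\pi$, possibly history-dependent, satisfies $\mathrm{SubOpt}_\rho(\pi)=\beta\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*)$.*

**Data.** A sample at $z$ is a pair $(R,s')$ whose law, given the past, depends only on $z$. The reward $R\in[0,1]$ has mean $r(z)$, and $s'\sim P(\cdot|z)$.

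- (D1) *Fixed design.* There are $n$ independent samples, at pairs drawn from a distribution $\mu$.
- (D2) *Trajectories.* A stationary policy $\pi_b$ runs for $n$ steps from $s_0\sim\rho$. After each step, with probability $1-\gamma$, a recorded reset redraws the state from $\rho$. The segments between resets are independent killed paths of $\pi_b$, and we put $\mu=d^{\pi_b}$. *Reference data* are the case $\pi_b=\pi_{\rm ref}$.

**Coverage.** With $0/0=0$, let $C^*=\max_zd^*(z)/\mu(z)$ and $C_\Sigma(E)=\sum_{z\in E}d^*(z)/\mu(z)$. Then $C_\Sigma:=C_\Sigma(\mathcal Z)\le KC^*$.

## 4 Upper bounds

**Pessimistic soft value iteration.** Fix $\delta\in(0,1)$ and put $\iota=\log(8K/\delta)$. Suppose $n_z$ samples are used at $z$. Let $\hat r(z)+\gamma\hat PV(z)$ and $\hat\sigma_z(V)$ be the empirical mean and standard deviation (normalized by $n_z$) of $R+\gamma V(s')$, and let $\sigma_z(V)$ be its true standard deviation. Define
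$$b_z(V)=\max\big\{4\hat\sigma_z(V)\sqrt{\iota/n_z},\ 16H\iota/n_z\big\}.$$
Let $\mathcal T(Q)(z)$ be $\hat r(z)+\gamma\hat PV_Q(z)-b_z(V_Q)$ clipped to $[0,H]$, and $0$ if $n_z=0$. The map $\mathcal T$ is a $\gamma$-contraction of $[0,H]^{\mathcal Z}$ in sup norm (Liu, 2026a, Lemma 2, whose proof holds for every $\iota>0$). PSVI returns $\hat\pi=\pi_{\hat Q}$, where $\hat Q$ is the fixed point.

**The slack.** Put $\hat V=V_{\hat Q}$, $\zeta=r+\gamma P\hat V-\hat Q$ and $w(z)=\min\{1,\iota/n_z\}$.

**Proposition 2.** *Suppose the counts are fixed and all samples are independent. With probability at least $1-\delta$,*
$$0\le\zeta(z)\le8\sigma_z(\hat V)\sqrt{w(z)}+32Hw(z)\quad\text{for every }z.\tag{1}$$

Define the *path uncertainty* of a policy by
$$\mathcal U(\pi)=\mathbb E^\pi\min\Big\{1,\sum_{t\le T}w(z_t)\Big\}.$$

**Theorem 3** (loss and path uncertainty). *Let $\beta>0$, and let $\hat Q\in[0,H]^{\mathcal Z}$ and $w\in[0,1]^{\mathcal Z}$ satisfy (1). Then*
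$$\mathrm{SubOpt}_\rho(\hat\pi)\le\min\{\Delta,\ 3\Delta^2/\beta\},\qquad\Delta=200H\sqrt{\mathcal U(\pi^*)}.$$

**Rates.** Under (D2) we run PSVI on a subsample. Let $M=\lfloor n/(4H)\rfloor$. Call the first $M$ segments auxiliary and the next $M$ main. Let $S_z$ be the number of auxiliary steps at $z$, and $N_z$ the number of auxiliary segments that visit $z$. We keep the first
$$n_z=\lfloor S_z/3\rfloor\,\mathbf 1\{N_z\ge36\iota\}$$
main samples at $z$. If there are fewer than $2M$ complete segments, or too few main samples at some pair, we return $\pi_{\rm ref}$.

**Theorem 4** ($H^3$ rate for every temperature). *Let $\beta>0$, $n\ge1$ and $\Phi(v)=\min\{\sqrt v,\ v/\beta\}$. Each of the following holds with probability at least $1-2\delta$.*

*(a) Under (D1), PSVI satisfies, for every $E\subseteq\mathcal Z$,*
$$\mathrm{SubOpt}_\rho(\hat\pi)\le c_{\rm u}\,\Phi\Big(\frac{H^3C_\Sigma(E)\,\iota}n+H^3d^*(E^c)\Big).$$

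*(b) Under (D2), the subsampled estimator satisfies*
$$\mathrm{SubOpt}_\rho(\hat\pi)\le c_{\rm u}\,\Phi\Big(\frac{H^3KC^*\iota}n\Big).$$

Since $\Phi(v)\le\epsilon$ exactly when $v\le\epsilon\max\{\epsilon,\beta\}$, the sample complexity follows.

**Corollary 5.** *For all $\beta,\epsilon>0$ and in both data models, the loss is at most $\epsilon$ with probability at least $1-2\delta$ once*
$$n\ge c\,\frac{KC^*H^3\log(8K/\delta)}{\epsilon\max\{\epsilon,\beta\}}.$$
*Under (D1), $C_\Sigma$ may replace $KC^*$.*

The loss of PSVI never exceeds $H+H^2$, so the choice $\delta=\epsilon/H^2$ gives expected loss $O(\epsilon)$. Up to the logarithm, this matches the lower bounds of Liu (2026a, Theorems 7 and 14) for both data models, throughout their range.

That paper uses a larger $\iota$, which corresponds to a smaller $\delta$ here. Part (a) therefore also applies to its estimator. It removes from its Theorem 5(a) the condition $\beta\ge1.4H$ and the additional factor $2+\log n$.

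Part (b) needs one more fact. A trajectory can visit a pair in a burst of length $H$, so a large expected count does not ensure that the pair is seen. The next lemma shows that a covered policy seldom reaches such pairs.

**Lemma 6** (first visits). *Let $h(z)$ be the probability that the killed path of $\pi_b$ visits $z$. If $d^\pi\le Cd^{\pi_b}$, then*
$$\mathbb E^\pi\max_{t\le T}\frac1{h(z_t)}\le3KC.$$

**Proof ideas.** The slack is bounded by the variance of $\hat V$, and the total variance of $V^*-\hat V$ along the path is in turn bounded by the total slack. We stop the path when $\sum_tw(z_t)$ first exceeds a small constant. Before that time the two bounds combine to give total variance $O(H^2)$, for any $\beta$ and any counts. The path is stopped with probability $O(\mathcal U(\pi^*))$, and everything after the stop can be replaced by a single slack of size $H$. A Carleson embedding then bounds the second moment of the stopped slack without losing a logarithm. Appendices A and B give the proofs.

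## 5 A lower bound for fixed designs

The next bound adds the confidence level to the two-armed construction of Liu (2026a,b).

**Proposition 7.** *Let $C\ge5$, $\delta\le1/5$ and $\epsilon\max\{\epsilon,\beta\}\le10^{-4}H^2$. There are two MDPs with five pairs and a common design, both with $C_\Sigma\le C$, such that an estimator that is $\epsilon$-optimal with probability at least $1-\delta$ on both needs*
$$n\ge\frac{CH^3\log(1/(4\delta))}{4\cdot10^4\,\epsilon\max\{\epsilon,\beta\}}.$$

Consider all instances with at most $K$ pairs and $C_\Sigma\le C$, where $K\ge5$ and $\delta\le1/K$. In this range of $C$ and $\epsilon$, Corollary 5 and Proposition 7 determine their sample complexity up to an absolute constant: it is $CH^3\log(1/\delta)/(\epsilon\max\{\epsilon,\beta\})$. Appendix C proves the proposition.

## 6 The exact coverage exponent of the reference policy

Put $x=H/\beta$, and for $y\in[0,x]$ write $\bar y=\gamma y+(1-\gamma)x$. Define
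$$\alpha=\min_{0<y<x}\ \frac1{\bar y-y}\log\frac{1-e^{-\bar y}}{\gamma(1-e^{-y})},\qquad p=1+\frac1\alpha.\tag{2}$$

**Theorem 8.** *Fix $\gamma\in[1/2,1)$ and $\beta>0$.*

*(a) In every MDP, every event $E$ of the killed path satisfies*
$$\mathbb P^*(E)\le2(1+x)\big(e^x\,\mathbb P_{\rm ref}(E)\big)^{1/p}.$$

*(b) There is an MDP with events $E_m$ such that $0<\mathbb P^*(E_m)\to0$ and $\mathbb P_{\rm ref}(E_m)=\mathbb P^*(E_m)^p$. Hence (a) fails for every smaller $p$, whatever the prefactor.*

*(c) Let $p_0>1$ solve $p_0-1/p_0+2\log p_0=x$. Then*
$$\gamma x/4\le\gamma(p_0-1)\le p-1<p_0-1\le x.$$

For example, $\beta=1.4H$ gives $p<1.2$, while the exponent $1+6H/\beta$ of Liu (2026a, Theorem 8) exceeds $5.2$. The MDP in (b) has two states and deterministic transitions, so discounting alone already produces the worst exponent.

*Proof outline.* Let $L_t$ be the likelihood ratio of the first $t$ actions. We look for a function $f$ that makes $L_t^\alpha f(V^*(s_t)/\beta)$ a supermartingale under $\pi^*$. A transition preserves the mean of the value, up to reward and discount, so $f$ should be concave. An action preserves the mean of $e^{-\text{value}/\beta}$, so $e^{\alpha y}f(y)$ should be essentially concave in $e^{-y}$. We build $f$ from the two functions for which these conditions are tight, $x-y$ and $e^{-\alpha y}(1-e^{-y})$. Definition (2) is what allows them to be joined. Appendix D gives the full proof.

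## 7 The exact price of reference data

**Theorem 9.** *Consider reference data, for any $\beta>0$ and with no coverage assumption.*

*(a) With probability at least $1-2\delta$, the subsampled estimator satisfies*
$$\mathrm{SubOpt}_\rho(\hat\pi)\le c_{\rm u}(1+x)\,\frac{H^2}\beta\Big(\frac{KH\iota}n\Big)^{1/p}.$$

*(b) If $n\ge KH$ and $K\ge8H\log n$, there is a family of MDPs with at most $K$ pairs such that every estimator has, on some member,*
$$\mathbb E\,\mathrm{SubOpt}_\rho\ge\frac c{(1+x)^3}\,\frac{H^2}\beta\Big(\frac{KH}n\Big)^{1/p}.$$

For bounded $H/\beta$, the sample complexity in this range is thus $KH(H^2/(\beta\epsilon))^p$ up to a logarithm. Compared with Liu (2026a, Corollary 15), part (a) lowers the exponent and makes the dependence on $K$ linear.

Part (a) applies Theorem 8 to the path uncertainty as a whole, instead of pair by pair. Part (b) unrolls the MDP of Theorem 8(b) into a chain and places $\Theta(K)$ unknown decisions at its end. Appendix E gives both proofs.

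## 8 Discussion

### 8.1 Limitations

Our constants are large, and the trajectory estimator discards most of the data. For constant $\delta$, we do not know whether the factor $\log K$ is necessary. The two bounds of Theorem 9 differ by a factor $(1+H/\beta)^4$ in the loss, which matters when $\beta\ll H$. Its lower bound also needs of order $H\log n$ pairs, more than the earlier bound with the smaller exponent. We do not address whether the plug-in estimator suffices at large temperatures.

### 8.2 Conclusion

PSVI attains the $H^3$ rate at every temperature and without a burn-in. At equal concentrability, trajectories admit the same rate as independent samples. Without a coverage assumption, the cost of reference data is set by one explicit exponent, the same one that describes how the reference policy covers the optimum.

## References

A. Agarwal, S. Kakade and L. F. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

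M. G. Azar, R. Munos and H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

D. J. Foster, Z. Mhammedi and D. Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.

Y. Hao, G. Jiang and S. Qiu (2026). Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.

K. Ji, Q. Di, H. Zhao, Q. Zhao and Q. Gu (2026). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.

Z. Jia, A. Rakhlin and T. Xie (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.

N. Kazamaki (1994). *Continuous Exponential Martingales and BMO*. Springer.

G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics* 52.

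A. Liu (2026a). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.

A. Liu (2026b). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.

V. Vasyunin (2003). The sharp constant in the reverse Hölder inequality for Muckenhoupt weights. *Algebra i Analiz* 15.

M. Zurek and Y. Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## A Stopped paths and the proof of Theorem 3

In this appendix $\hat Q$ and $w$ are fixed and satisfy (1). We write $\hat{\mathbb E}$ for expectation under $\hat\pi$. Put
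$$W=V^*-\hat V,\qquad u=Q^*-\hat Q=\zeta+\gamma PW,\qquad D(s)=\hat{\mathbb E}_s\sum_{t\le T}\zeta(z_t).$$
Since $\hat Q=(r-\zeta)+\gamma P\hat V$, the function $\hat V$ is the regularized value of $\hat\pi$ for the reward $r-\zeta$. Hence $V^{\hat\pi}=\hat V+D$, and
$$\mathrm{SubOpt}_\rho(\hat\pi)=W(\rho)-D(\rho),\qquad0\le D\le W\le H,\qquad0\le u\le H.\tag{3}$$
The formulas for $\hat\pi$ and $\pi^*$ give $e^{W/\beta}=\hat\pi e^{u/\beta}$ and $e^{-W/\beta}=\pi^*e^{-u/\beta}$. By Jensen's inequality the second identity gives $W\le\pi^*u$. Likewise $V^*\le\pi^*Q^*$.

Let $\mathcal F_t=\sigma(z_0,\dots,z_t)$, and let $\mathbb E_t$ be conditional expectation given $\mathcal F_t$ under $\pi^*$. Define
$$\tau=\min\Big\{t:\ z_t=\dagger\ \text{ or }\ \sum_{k\le t}w(z_k)>\tfrac1{256}\Big\},$$
$$Z=\sum_{t<\tau}\zeta(z_t),\qquad\bar Z=Z+H\mathbf 1\{\tau\le T\}.$$
The stopping time $\tau\le T+1$ has all moments, which justifies the uses of optional stopping below.

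**Lemma 10** (stopped pessimism). $\mathrm{SubOpt}_\rho(\hat\pi)\le\min\{\mathbb E_*\bar Z,\ 3\,\mathbb E_*\bar Z^2/\beta\}$.

*Proof.* *The first bound.* Since $W\le\pi^*u$, we have $u(z_t)\le\zeta(z_t)+\mathbb E_tu(z_{t+1})$. Optional stopping gives
$$W(\rho)\le\mathbb E_*[Z+u(z_\tau)]\le\mathbb E_*\bar Z,\tag{4}$$
and the first bound follows from (3).

*A uniform bound on the loss.* The function $\chi(v)=\beta e^{-H/\beta}(e^{v/\beta}-1)$ is convex and $1$-Lipschitz on $[0,H]$, and $\chi(0)=0$. Therefore
$$\chi(W)=\hat\pi\chi(u)\le\hat\pi\big[\zeta+\chi(\gamma PW)\big]\le\hat\pi\big[\zeta+\gamma P\chi(W)\big].$$
Iterating gives $\chi(W)\le D$. Since $v-\chi(v)$ is nondecreasing on $[0,H]$,
$$W-D\le H-\chi(H)=H-\beta(1-e^{-H/\beta})\le\frac{H^2}{2\beta}.\tag{5}$$

*The second bound.* Let $u'=\zeta+\gamma PD$ and $Z'=Z+u'(z_\tau)$. Then $0\le u'\le u$, so $0\le Z'\le\bar Z$. The strong Markov property gives $\hat{\mathbb E}Z'=D(\rho)$, and (5) gives $u-u'\le H^2/(2\beta)$. By (3) and (4),
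$$\mathrm{SubOpt}_\rho(\hat\pi)\le\mathbb E_*Z'-\hat{\mathbb E}Z'+\frac{H^2}{2\beta}\mathbb P^*(\tau\le T).$$
Apply the Donsker–Varadhan inequality and Lemma 1, and then use $\log v\le v-1$ and $e^{-v}\le1-v+v^2/2$ for $v\ge0$:
$$-\frac2\beta\hat{\mathbb E}Z'\le\frac{\mathrm{SubOpt}_\rho(\hat\pi)}\beta+\log\mathbb E_*e^{-2Z'/\beta}\le\frac{\mathrm{SubOpt}_\rho(\hat\pi)}\beta-\frac2\beta\mathbb E_*Z'+\frac2{\beta^2}\mathbb E_*Z'^2.$$
Thus $\mathbb E_*Z'-\hat{\mathbb E}Z'\le\frac12\mathrm{SubOpt}_\rho(\hat\pi)+\mathbb E_*\bar Z^2/\beta$. Substituting and using $H^2\mathbb P^*(\tau\le T)\le\mathbb E_*\bar Z^2$ proves the claim. ∎

**Lemma 11** (second moment). $\mathbb E_*\bar Z^2\le(200H)^2\,\mathcal U(\pi^*)$.

*Proof.* Write $\mathcal U=\mathcal U(\pi^*)$ and $\sigma_t=\sigma_{z_t}(\hat V)$. The definition of $\tau$ and Markov's inequality give
$$\sum_{t<\tau}w(z_t)\le\tfrac1{256},\qquad\mathbb E_*\sum_{t<\tau}w(z_t)\le\mathcal U,\qquad\mathbb P^*(\tau\le T)\le256\,\mathcal U.\tag{6}$$
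Define the remaining slack and the remaining variance,
$$m_t=\mathbb E_t\sum_{t\le k<\tau}\zeta(z_k),\qquad B_t=\mathbb E_t\sum_{t\le k<\tau}\sigma_k^2.$$

*The remaining sums are bounded.* Let $(q,f,g)$ be either $(Q^*,V^*,r)$ or $(u,W,\zeta)$. In both cases $q=g+\gamma Pf\in[0,H]$, $g\ge0$ and $0\le f\le\pi^*q$. So, for $k\le T$,
$$\gamma^2\mathrm{Var}_Pf(z_k)\le\gamma P(f^2)(z_k)-(q-g)^2(z_k)\le\mathbb E_kq(z_{k+1})^2-q(z_k)^2+2Hg(z_k).$$
Summing over $t\le k<\tau$, the terms in $q$ telescope in expectation, and
$$\mathbb E_t\sum_{t\le k<\tau}\gamma^2\mathrm{Var}_Pf(z_k)\le H^2+2H\,\mathbb E_t\sum_{t\le k<\tau}g(z_k).$$
The right side is at most $3H^2$ for $f=V^*$, and equals $H^2+2Hm_t$ for $f=W$. Since $\hat V=V^*-W$ and $R\in[0,1]$,
$$\sigma_z(\hat V)^2\le3\big(\tfrac14+\gamma^2\mathrm{Var}_PV^*(z)+\gamma^2\mathrm{Var}_PW(z)\big).$$
Hence $B_t\le13H^2+6Hm_t$. In the other direction, (1), (6) and the Cauchy–Schwarz inequality give $m_t\le\frac12\sqrt{B_t}+H/8$. Together they yield $B_t\le13.75H^2+3H\sqrt{B_t}$, so
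$$B_t\le(5.5H)^2,\qquad m_t\le3H.\tag{7}$$

*Carleson embedding.* Let $A=\mathbb E_*Z^2<\infty$, $\bar m_t=\max_{k\le t}m_k$ and $\bar m_{-1}=0$. Write $m_t^2\le\sum_{k\le t}(\bar m_k^2-\bar m_{k-1}^2)$, exchange the sums, and condition on $\mathcal F_k$:
$$\mathbb E_*\sum_{t<\tau}m_t^2\sigma_t^2\le\mathbb E_*\sum_k(\bar m_k^2-\bar m_{k-1}^2)B_k\le(5.5H)^2\,\mathbb E_*\sup_tm_t^2\le(11H)^2A.$$
The last step uses $m_t\le\mathbb E_tZ$ and Doob's $L^2$ inequality.

*Conclusion.* Expanding the square gives $A\le2\,\mathbb E_*\sum_{t<\tau}\zeta(z_t)m_t$. By (1), (6), (7) and the Cauchy–Schwarz inequality,
$$A\le16\,\mathbb E_*\sum_{t<\tau}m_t\sigma_t\sqrt{w(z_t)}+192H^2\mathcal U\le176H\sqrt{A\,\mathcal U}+192H^2\mathcal U.$$
So $\sqrt A\le178H\sqrt{\mathcal U}$. By Minkowski's inequality and (6), $(\mathbb E_*\bar Z^2)^{1/2}\le(178+16)H\sqrt{\mathcal U}$. ∎

Lemmas 10 and 11 prove Theorem 3.

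## B Proofs for Section 4

### B.1 Proof of Proposition 2

Fix $z$ and write $w=w(z)$. If $n_z\le16\iota$, then $z$ is unseen or its penalty is at least $H$. So $\hat Q(z)=0$ and $0\le\zeta(z)\le H\le32Hw$. Assume now that $n_z>16\iota$, so that $w=\iota/n_z$.

*A fixed value function.* Let $V\in[0,H]^{\mathcal S}$ be independent of the samples at $z$. Then $X=R+\gamma V(s')$ lies in $[0,H]$. Let $\bar X$ be its sample mean and $\tilde\sigma^2$ its unbiased sample variance, so that $\hat\sigma\le\tilde\sigma\le\sqrt2\hat\sigma$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and Theorem 10 of Maurer and Pontil (2009) give
$$|\bar X-\mathbb EX|\le\sigma\sqrt{2w}+Hw/3,\qquad|\tilde\sigma-\sigma|\le H\sqrt{2\iota/(n_z-1)}\le2H\sqrt w,$$
except with probability $4e^{-\iota}$. Then $|\bar X-\mathbb EX|\le2\hat\sigma\sqrt w+4Hw\le b_z(V)$ and $b_z(V)\le4\sigma\sqrt w+16Hw$. Hence
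$$\mathbb EX-8\sigma_z(V)\sqrt w-32Hw\ \le\ \bar X-b_z(V)\ \le\ \mathbb EX.\tag{8}$$

*Leaving out $z$.* For $v\in[0,H]$, let $Q^v$ be the fixed point of $\mathcal T$ with its coordinate $z$ replaced by the constant $v$, and put $V^v=V_{Q^v}$. These do not depend on the samples at $z$. Contraction gives $\|Q^v-Q^{v'}\|_\infty\le|v-v'|$, and uniqueness gives $Q^{\hat v}=\hat Q$ for $\hat v=\hat Q(z)$. The functions
$$\hat\phi(v)=\mathcal T(Q^v)(z)-v,\qquad\phi(v)=r(z)+\gamma PV^v(z)-v$$
are therefore continuous and strictly decreasing. They satisfy $\hat\phi(\hat v)=0$ and $\phi(\hat v)=\zeta(z)$.

*Bracketing.* Since $\phi(0)\ge0\ge\phi(H)$, the function $\phi$ has a zero $v_0$. If (8) holds for $V^{v_0}$, then $\hat\phi(v_0)\le0$. So $\hat v\le v_0$, and $\zeta(z)\ge0$.

Next let $\phi_1(v)=\phi(v)-8\sigma_z(V^v)\sqrt w-32Hw$. It is continuous, and $\phi_1(H)<0$. If it has no zero, then $\phi_1(\hat v)<0$. Otherwise let $v_1$ be its largest zero. If (8) holds for $V^{v_1}$, then $\hat\phi(v_1)\ge0$, so $\hat v\ge v_1$ and $\phi_1(\hat v)\le0$. In both cases the upper bound in (1) holds.

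The points $v_0,v_1$ do not depend on the samples at $z$. A union bound over two points per pair costs $8Ke^{-\iota}=\delta$. ∎

### B.2 Proof of Lemma 6

View the killed path as a Markov chain $o\to s_0\to z_0\to s_1\to\dots\to z_T$ on the nodes $\{o\}\cup\mathcal S\cup\mathcal Z$, where $o$ is a new source. Under $\pi_b$, let $q(i,j)$ be its transition probabilities, $G(i)$ the expected number of visits to $i$, and $h(i)$ the probability of at least one visit.

Under $\pi$, the edges $(o,s)$, $(s,z)$ and $(z,s')$ are traversed on average $\rho(s)$, $Hd^\pi(z)$ and $\gamma Hd^\pi(z)P(s'|z)$ times. Since $C\ge1$, every edge $(i,j)$ is traversed on average at most $CG(i)q(i,j)$ times. In particular we may discard the nodes with $h=0$.

Fix $j\ne o$ and $i\ne j$, and work under $\pi_b$. The expected number of visits to $i$ starting from $i$ is $G(i)/h(i)$, and it is no larger from any other start. So the expected number of visits to $i$ after the first visit to $j$ is at most $h(j)G(i)/h(i)$. Let $G_j(i)$ be the expected number of visits to $i$ made while $j$ is still unvisited. Then
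$$G_j(i)\ge G(i)\big(1-h(j)/h(i)\big)_+.$$
Decomposing the first visit to $j$ by its preceding node gives $h(j)=\sum_{i\ne j}G_j(i)q(i,j)$. Dividing by $h(j)$,
$$\sum_iG(i)\,q(i,j)\Big(\frac1{h(j)}-\frac1{h(i)}\Big)_+\le1.$$
Along any path, the maximum of $1/h$ is at most $1/h(o)=1$ plus the sum of its positive increments. Take the expectation under $\pi$ and sum the last display over $j$. This gives the bound $1+C(|\mathcal S|+K)\le3KC$. ∎

### B.3 Trajectories

**Lemma 12.** *Under (D2), with probability at least $1-2\delta$, the subsampled estimator returns the output of PSVI with the counts $n_z$, condition (1) holds, and*
$$\mathcal U(\pi)\le1000\,KCH\iota/n\quad\text{whenever }d^\pi\le C\mu.$$

*Proof.* If $n<20H\iota$, then $M<36\iota$ and every $n_z$ is $0$. The output is $\pi_{\rm ref}$, which corresponds to $\hat Q=0$ and $w=1$, and all claims are trivial. Assume $n\ge20H\iota$, so that $M\ge n/(5H)$.

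*Length.* The number of resets is $\mathrm{Bin}(n,1/H)$. By Chernoff's inequality there are $2M$ complete segments, except with probability $e^{-n/(8H)}\le e^{-\iota}$. We therefore extend the stream indefinitely and work with its first $2M$ segments, which are i.i.d.

*Counts.* Pairs with $h(z)=0$ have $n_z=0$. Fix a pair with $h=h(z)>0$, and put $g=H\mu(z)/h\ge1$. Given that a segment visits $z$, its number $X$ of visits is geometric with mean $g$. So $\mathbb EX^k\le k!\,hg^k$. Bernstein's inequality in its moment form gives
$$|S_z/g-Mh|\le2\sqrt{Mh\iota}+\iota,$$
except with probability $2e^{-\iota}$. The same bound holds for the main count $S_z'$ in place of $S_z$, and for $N_z$ in place of $S_z/g$. Together with the length event, these bounds fail with probability at most $7Ke^{-\iota}\le\delta$. When they hold:

- If $N_z\ge36\iota$, then $Mh\ge25\iota$, so the relative errors are at most $0.44$. Hence $S_z'\ge0.56Mhg\ge S_z/3\ge n_z$.
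- If $Mh\ge64\iota$, the relative errors are at most $17/64$. Hence $N_z\ge47\iota$ and $n_z\ge\frac{47}{192}Mhg-1\ge MH\mu(z)/5$.

By the first item, the main segments contain enough samples. By the second item, Lemma 6 and Markov's inequality,
$$\mathcal U(\pi)\le\mathbb P^\pi\Big(\min_{t\le T}h(z_t)<\frac{64\iota}M\Big)+\sum_{z:\,Mh(z)\ge64\iota}Hd^\pi(z)\frac{5\iota}{MH\mu(z)}\le\frac{(192+5)KC\iota}M,$$
which is at most $1000KCH\iota/n$.

*The slack.* As in Liu (2026a, Lemma 26), attach to each pair an independent i.i.d. sequence of samples. Generate the main segments by reading the next unused entry at each visit. This leaves their law unchanged. The sequences are independent of the auxiliary segments, which determine the $n_z$. So Proposition 2 applies, given the auxiliary segments, to the first $n_z$ entries of each sequence. On the events above these entries are exactly the retained samples, and a union bound finishes the proof. ∎

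### B.4 Proof of Theorem 4

(a) By Chernoff's inequality, $n_z\ge n\mu(z)/2$ at all pairs with $n\mu(z)\ge8\iota$, except with probability $Ke^{-\iota}\le\delta$. Since $w\le1$, it follows that $w(z)\le8\iota/(n\mu(z))$ at every pair. Therefore
$$\mathcal U(\pi^*)\le H\sum_zd^*(z)w(z)\le\frac{8HC_\Sigma(E)\,\iota}n+Hd^*(E^c).$$
Apply Proposition 2 conditionally on the counts, and then Theorem 3.

(b) Apply Lemma 12 with $\pi=\pi^*$, and then Theorem 3. ∎

## C Proof of Proposition 7

If $\nu$ is a fixed distribution on a finite set and $\nu_\theta$ is a random one with full support, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\nu\|\nu_\theta)\ge-\log\sum_i\exp\big(\mathbb E\log\nu_\theta(i)\big).\tag{9}$$

*Construction.* Let $\eta=49\sqrt{\epsilon\max\{\epsilon,\beta\}}/H\le\frac12$. The initial state has two actions, with reward $0$ and a uniform reference policy. Each action leads to its own loop state, which pays $1$. The two loop states exit to an absorbing zero-reward state with probabilities $(1\pm\theta\eta)/(2H)$, where $\theta\in\{\pm1\}$ indexes the MDP. The design gives mass $1/C$ to each loop pair and splits the rest equally. Then $\mu\ge1/C$ at all five pairs, so $C_\Sigma\le C$.

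*Loss.* The two initial actions differ in value by
$$\Gamma=\frac{\gamma^2H\eta}{(1+\gamma/2)^2-\gamma^2\eta^2/4}\ge\frac{H\eta}7=7\sqrt{\epsilon\max\{\epsilon,\beta\}}.$$
By Lemma 1 and (9), the loss of any policy, averaged over $\theta$, is at least $\beta\log\cosh(\Gamma/(2\beta))$. Since $\log\cosh v\ge0.3\min\{v^2,v\}$ for $v\ge0$, this exceeds $\epsilon$. So no policy is $\epsilon$-optimal for both signs, and the estimator yields a test of $\theta$ with both errors at most $\delta$.

*Information.* The Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ shows that a sample at a loop pair carries divergence at most $8\eta^2/H$. The two data laws are thus at divergence at most $16n\eta^2/(CH)$. By the Bretagnolle–Huber inequality, the test requires divergence at least $\log(1/(4\delta))$. The claim follows from $16\cdot49^2<4\cdot10^4$. ∎

## D Proofs for Section 6

### D.1 The exponent

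Let $\psi(y)=\frac1{e^y-1}+\frac1{x-y}$ on $(0,x)$. It is strictly convex and tends to infinity at both ends. Since $x-\bar y=\gamma(x-y)$, the expression minimized in (2) is the average of $\psi$ over $[y,\bar y]$. This average also tends to infinity at both ends. So the minimum is attained, and $\alpha>\min\psi$.

*Proof of Theorem 8(c).* The equation $\psi'(y)=0$ reads $x-y=2\sinh(y/2)$. Its solution is $y_0=2\log p_0$, and
$$\psi(y_0)=\frac1{p_0^2-1}+\frac{p_0}{p_0^2-1}=\frac1{p_0-1}.$$
On $[y_0,\bar y_0]$ the first term of $\psi$ decreases, and the second grows by a factor at most $1/\gamma$. Hence $\psi(y_0)<\alpha\le\psi(y_0)/\gamma$. Finally, the equation for $p_0$ gives $p_0-1\le x\le4(p_0-1)$. ∎

In particular $1/\alpha\ge x/8$. With $f_1(y)=e^{-\alpha y}(1-e^{-y})$, definition (2) says that
$$f_1(\bar y)\ge\gamma f_1(y)\quad\text{for }0\le y<x,\tag{10}$$
with equality at a minimizer $y_*$.

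**Lemma 13.** $\min\{y_*,\,x-y_*\}\ge x/(8+x)$.

*Proof.* The average of $\psi$ over $[y_*,\bar y_*]$ is $\alpha$. So $\alpha\ge1/(x-y_*)$ and $\alpha\ge1/(e^{\bar y_*}-1)$. The first inequality gives $x-y_*\ge x/8$. The function $\log f_1(\bar y)-\log f_1(y)$ is minimal at $y_*$, so its derivative vanishes there:
$$\frac1{e^{y_*}-1}-\alpha=\gamma\Big(\frac1{e^{\bar y_*}-1}-\alpha\Big)\le0.$$
Thus $y_*\ge\log(1+1/\alpha)\ge\log(1+x/8)\ge x/(8+x)$. ∎

### D.2 The Bellman function

**Lemma 14.** *There are continuous functions $0\le F\le f$ on $[0,x]$, with $f(0)=0$ and $f\not\equiv0$, such that*

1. *$f$ is concave;*
2. *$\gamma f(y)\le F(q)$ whenever $y\in[0,x]$ and $\gamma y\le q\le\bar y$;*
3. *$\xi\mapsto\xi^{-\alpha}F(\log(1/\xi))$ is concave on $[e^{-x},1]$.*

*Proof.* Let $k(y)=f_1(y)/(x-y)$, so that $(\log k)'=\psi-\alpha$. This derivative has two zeros $y_1<y_2$. The function $k$ increases up to $y_1$, decreases up to $y_2$, and then increases to infinity. Let $y_3>y_2$ satisfy $k(y_3)=k(y_1)$. By (10), $k(\bar y_1)\ge k(y_1)$, so $\bar y_1\ge y_3$. Put
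$$f_2(y)=k(y_1)(x-y),\qquad f=\begin{cases}f_1&\text{on }[0,y_1],\\ f_2&\text{on }[y_1,x],\end{cases}\qquad F=\min\{f_1,f_2\}.$$
Then $F=f_1$ on $[0,y_3]$ and $F=f_2$ on $[y_3,x]$. So $F=f$ outside $(y_1,y_3)$.

(1) Since $k'(y_1)=0$ and $k''(y_1)\le0$, we have $f_1'(y_1)=f_2'(y_1)<0$ and $f_1''(y_1)\le0$. The function $e^{\alpha y}f_1''(y)=\alpha^2-(1+\alpha)^2e^{-y}$ is increasing, so $f_1$ is concave on $[0,y_1]$. The function $f$ continues it by its tangent line.

(2) Write $q=\gamma y+(1-\gamma)v$ with $v\in[0,x]$. Concavity and $f\ge0$ give $f(q)\ge\gamma f(y)$, which settles the case $q\notin(y_1,y_3)$.

Let $q\in(y_1,y_3)$ and $a=\min\{y,y_1\}$. Then $f(y)\le f_1(a)$, because $f$ decreases after $y_1$. Also $q\le\bar a$, because $q\le\bar y$ and $q<y_3\le\bar y_1$. The function $f_1$ is log-concave with $f_1'(y_1)<0$, so it decreases on $[y_1,x]$. By (10),
$$F(q)=f_1(q)\ge f_1(\bar a)\ge\gamma f_1(a)\ge\gamma f(y).$$

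(3) Put $\xi_i=e^{-y_i}$ and $\Lambda(\xi)=k(y_1)\xi^{-\alpha}(x+\log\xi)-(1-\xi)$. The function in question equals $1-\xi+\Lambda(\xi)$ on $[e^{-x},\xi_3]$ and $1-\xi$ on $[\xi_3,1]$. Now $\Lambda$ vanishes at $\xi_3$ and $\xi_1$ and is positive between them. So $\Lambda'(\xi_3)\ge0$, and $\Lambda''<0$ somewhere in $(\xi_3,\xi_1)$. Moreover,
$$\xi^{\alpha+2}\Lambda''(\xi)=k(y_1)\big[\alpha(\alpha+1)(x+\log\xi)-2\alpha-1\big]$$
is increasing, so $\Lambda''<0$ on $[e^{-x},\xi_3]$. Both pieces are therefore concave, and the slope does not increase at $\xi_3$. ∎

### D.3 Proof of Theorem 8(a)

Scale $f$ and $F$ so that $\max f=1$. By concavity, $f(y)\ge\min\{y,x-y\}/x$. For $t\le T+1$ put
$$Y_t=V^*(s_t)/\beta,\qquad L_t=\prod_{k<t}\frac{\pi^*(a_k|s_k)}{\pi_{\rm ref}(a_k|s_k)}.$$

*A supermartingale.* Condition on the path up to $s_t\ne\dagger$, and write $q_a=Q^*(s_t,a)/\beta$. Given $a_t=a$, parts 1 and 2 of Lemma 14 and $f(0)=0$ show that the mean of $f(Y_{t+1})$ is at most $\gamma f(PV^*(s_t,a)/\beta)\le F(q_a)$. Also $\sum_a\pi^*(a|s_t)e^{-q_a}=e^{-Y_t}$. So part 3 and Jensen's inequality give
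$$\sum_a\pi^*(a|s_t)\,e^{\alpha(q_a-Y_t)}F(q_a)\le F(Y_t)\le f(Y_t).$$
Since $L_{t+1}/L_t=e^{q_{a_t}-Y_t}$, the process $L_t^\alpha f(Y_t)$, which we set to $0$ after $T$, is a nonnegative supermartingale under $\pi^*$.

*Comparison from a state.* Let both killed chains start at a state with $V^*(s)=\beta y$. Lemma 1 and $V^{\pi_{\rm ref}}\ge0$ give $\mathrm{KL}(\mathbb P_{{\rm ref},s}\|\mathbb P^*_s)\le y$. The definition of the value gives $\mathrm{KL}(\mathbb P^*_s\|\mathbb P_{{\rm ref},s})\le x-y$. The squared Hellinger distance $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$ is at most the KL divergence in either order. Hence every event $E'$ satisfies
$$\mathbb P^*_s(E')\le2\,\mathbb P_{{\rm ref},s}(E')+2\min\{y,x-y\}\le2\,\mathbb P_{{\rm ref},s}(E')+2xf(y).\tag{11}$$

*Stopping.* Fix $\lambda\ge1$. Let $\tau$ now be the first $t\le T+1$ with $L_t>\lambda$, and $\infty$ if there is none. On $\{\tau=\infty\}$ the likelihood ratio of the whole path is at most $\lambda$. On $\{\tau<\infty\}$ we have $\lambda<L_\tau\le\lambda e^x$, and optional stopping gives $\mathbb E_*[f(Y_\tau);\tau<\infty]\le\lambda^{-\alpha}$. Apply (11) to the rest of the path from $s_\tau$; it holds trivially if $s_\tau=\dagger$. We obtain
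$$\begin{aligned}\mathbb P^*(E)&\le\lambda\,\mathbb P_{\rm ref}(E,\tau=\infty)+2\lambda e^x\,\mathbb P_{\rm ref}(E,\tau<\infty)+2x\lambda^{-\alpha}\\&\le2\lambda v+2x\lambda^{-\alpha},\qquad v=e^x\,\mathbb P_{\rm ref}(E).\end{aligned}$$
If $0<v<1$, take $\lambda=v^{-1/(1+\alpha)}$, so that $\lambda v=\lambda^{-\alpha}=v^{1/p}$. If $v=0$, let $\lambda\to\infty$. If $v\ge1$, the claim is trivial. ∎

### D.4 Proof of Theorem 8(b)

The initial state has two actions. The action *go* pays $1$ and returns to that state. The action *quit* pays $0$ and moves to an absorbing zero-reward state. Let
$$\pi_{\rm ref}(\text{go})=\frac{e^{y_*}-1}{e^{\bar y_*}-1}.$$
The soft Bellman equations are solved by $V^*=\beta y_*$, $Q^*(\text{go})=\beta\bar y_*$ and $Q^*(\text{quit})=0$. Hence
$$\pi^*(\text{go})=\pi_{\rm ref}(\text{go})\,e^{\bar y_*-y_*}=\frac{1-e^{-y_*}}{1-e^{-\bar y_*}}.$$
Since $y_*$ attains the minimum in (2),
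$$\varrho:=\gamma\pi^*(\text{go})=e^{-\alpha(\bar y_*-y_*)},\qquad\gamma\pi_{\rm ref}(\text{go})=e^{-(1+\alpha)(\bar y_*-y_*)}=\varrho^p.\tag{12}$$
Let $E_m$ be the event that the path is still at the initial state at time $m$. Its probability is $\varrho^m$ under $\pi^*$ and $\varrho^{pm}$ under $\pi_{\rm ref}$. ∎

## E Proofs for Section 7

*Proof of Theorem 9(a).* Work on the event of Lemma 12. With $\pi=\pi_{\rm ref}$ and $C=1$, it gives $\mathcal U(\pi_{\rm ref})\le1000KH\iota/n$. For every policy,
$$\mathcal U(\pi)=\int_0^1\mathbb P^\pi\Big(\sum_{t\le T}w(z_t)>v\Big)\,dv.$$
So Theorem 8(a) and Jensen's inequality give $\mathcal U(\pi^*)\le2(1+x)e^{x/p}\,\mathcal U(\pi_{\rm ref})^{1/p}$. Here $x/p\le8$ by Theorem 8(c). The second bound of Theorem 3 finishes the proof. ∎

*Proof of Theorem 9(b).* The hypotheses give $K\ge16\log(2K)$, so $K\ge16$. Put $J=\lfloor K/4\rfloor\ge K/5$ and $\omega=1/(8+x)$. Let $m$ be the least positive integer with $\varrho^{pm}\le JH/(4n)$, with $\varrho$ as in (12). We have $\varrho\le\gamma\le e^{-1/H}$. Also $\varrho\ge e^{-4}$, because $\alpha\le8/x$ and $\bar y_*-y_*\le x/2$. Therefore
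$$m\le1+H\log n\le1+K/8,\qquad\varrho^m\ge e^{-4}\Big(\frac{KH}{20n}\Big)^{1/p}.\tag{13}$$

*Construction.* There are absorbing states $\mathsf G$ and $\mathsf B$ with rewards $1$ and $0$, and decision states $g_1,\dots,g_J$. Each $g_j$ has two actions and a uniform reference policy. Action $\theta_j\in\{1,2\}$ pays $1$ and moves to $\mathsf G$; the other pays $0$ and moves to $\mathsf B$. Their values are $H$ and $0$, so $V^*(g_j)$ does not depend on $j$ or $\theta$.

The path starts at the first state of a chain $c_0,\dots,c_{m-1}$. Each chain state has the actions, rewards and reference probabilities of Appendix D.4. Quit moves to $\mathsf B$, and go moves to the next chain state. From $c_{m-1}$, go moves to each $g_j$ with probability $\omega/J$. The remaining probability is split between $\mathsf G$ and $\mathsf B$ so that the mean value of the next state is $\beta y_*$. This is possible because $\omega H\le\beta y_*\le(1-\omega)H$ by Lemma 13. The number of pairs is $2m+2J+2\le K$.

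By backward induction, every chain state has value $\beta y_*$. So (12) applies at each of them. The state $g_j$ is reached with probability $\omega\varrho^m/J$ under $\pi^*$ and $\omega\varrho^{pm}/J$ under $\pi_{\rm ref}$.

*Information.* Draw $\theta$ uniformly. On average at most $1+n/H\le2n/H$ segments start in the data, and each is a fresh killed path. So the data contain a sample at $g_j$ with probability at most $(2n/H)\varrho^{pm}/J\le\frac12$. Let $I$ be the set of indices $j$ with no sample, so that $\mathbb E|I|\ge J/2$. Given the data, the $\theta_j$ with $j\in I$ are independent and uniform, and the others are known.

*Loss.* Let $O$ be the pair at a decision state that the killed path visits, or $\perp$ if there is none. Under a fixed policy, the law $\nu$ of $O$ does not depend on $\theta$. Under the optimal policy it is
$$\nu_\theta(g_j,i)=\frac{\omega\varrho^m}J\cdot\frac{e^{x\mathbf 1\{i=\theta_j\}}}{1+e^x},\qquad\nu_\theta(\perp)=1-\omega\varrho^m.$$
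Lemma 1 and data processing give $\mathrm{SubOpt}_\rho\ge\beta\,\mathrm{KL}(\nu\|\nu_\theta)$. Apply (9) conditionally on the data and on the estimator's own randomness. The sum in (9) equals
$$1-\omega\varrho^m\,\frac{|I|}J\Big(1-\frac1{\cosh(x/2)}\Big).$$
Using $-\log(1-v)\ge v$ and $\cosh(x/2)\ge1+x^2/8$, the expected loss averaged over $\theta$ is at least
$$\frac{\beta\,\omega\varrho^m}2\cdot\frac{x^2}{8+x^2}=\frac{H^2}\beta\cdot\frac{\varrho^m}{2(8+x)(8+x^2)}.$$
The claim now follows from (13). ∎
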